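\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sa}{\mathcal{S}_a}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Truncated Stochastic Approximation\\
for Bayesian Deformable Models:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deformable template models can be fitted to images by a stochastic
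approximation EM algorithm driven by a hybrid Gibbs sampler.
Allassonni\`ere, Kuhn and Trouv\'e established its convergence by proving a
general theorem on truncated stochastic approximation with Markovian noise
and then checking its hypotheses for the model. We give a short,
self-contained proof of both results. Stability and convergence come from
the same one-step lemma, and the sampler is analyzed without any theorem on
geometric ergodicity. The proof does not require the stationary points to
lie in a level set of the Lyapunov function, a condition that the original
result left unverified.
\end{abstract}

\section{Introduction}

A common way to describe a population of images is to regard each one as a
noisy, randomly deformed copy of a single template. In the Bayesian model of
Allassonni\`ere, Amit and Trouv\'e \cite{AAT}, the deformations are hidden
Gaussian variables, and the template and the covariance of the deformations
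are to be estimated. The E step of the EM algorithm is intractable for this
model. Allassonni\`ere, Kuhn and Trouv\'e \cite{AKT} replaced it by a
stochastic approximation coupled with a Markov chain, following
\cite{DLM,KL}, and stabilized the recursion by truncation on random
boundaries \cite{CZ,AMP}.

Their analysis has two parts. The first is a general convergence theorem,
obtained by adapting a sequence of results of Andrieu, Moulines and Priouret
\cite{AMP}. The second checks the hypotheses for the model, through seven
lemmas and quantitative bounds on geometric ergodicity. One hypothesis
remains unchecked: the stationary set must lie in a level set of the Lyapunov
function. It is also assumed in the later paper \cite{AK}. Among other
treatments, Fort, Moulines, Schreck and Vihola \cite{FMSV} handle
discontinuous dynamics but rely on \cite{AMP} for the deterministic stability
argument. Lelong \cite{Lelong} gives a self-contained proof for a single root
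and a quadratic Lyapunov function. Car\`e et al.\ \cite{Care} simplify the
regularity theory of the Poisson equation, starting from the Harris theorem
of \cite{HM} and estimating differences of iterated kernels.

We prove both parts from scratch, with three simplifications. First, the
deterministic theory is reduced to one lemma, which says that a small step
cannot cross a non-stationary level of the Lyapunov function upwards. This
gives stability, and it gives convergence of the Lyapunov function along the
iterates. Applying the latter fact again, to the Lyapunov function plus a
small bump, locates the limit points. No estimate on the rate of descent or
on excursions is needed. Second, the drift and the minorization of the
sampler are both read off a single event, on which every proposal of a sweep
is accepted. Third, one positive series yields uniqueness of the stationary
law, a solution of the Poisson equation, and its Lipschitz dependence on the
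parameter. Iterated kernels at different parameters are never compared. Apart
from elementary calculus and probability, we use only Doob's $L^2$ martingale
theorems and Sard's theorem.

Several ingredients are borrowed. The martingale decomposition based on the
Poisson equation is classical \cite{BMP}. Subtracting the accumulated noise
from the iterates is standard \cite{AMP,FMSV,Lelong}, and the idea that
non-stationary levels act as barriers underlies \cite{Chen,Delyon,AMP}. In
particular, Chen's theory \cite{Chen} already obtains stability from a
nowhere dense set of stationary values. The Lyapunov function of the EM
recursion and the use of Sard's theorem come from \cite{DLM}. The description
of the proposals by orthogonal projections, in norms that depend on the
parameter, is from \cite{AKT}. The positive series is Nummelin's potential
kernel \cite{Num}; we bound it with a shifted weight, in the spirit of
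\cite{HM}, and perturb it in the spirit of \cite{GM}. We have not found the
bump argument in the literature.

Section~\ref{sec:model} describes the model and Section~\ref{sec:algo} the
algorithm. Section~\ref{sec:conv} proves the general theorem and states its
application to the model. The hypotheses are verified in
Section~\ref{sec:proof}, and Section~\ref{sec:end} concludes.

\section{The observation model}\label{sec:model}

The data are images $y_1,\dots,y_n$ on a finite grid $(v_u)_{u\in\Lambda}$ in
the plane. Given kernels $K_p,K_g$ and fixed control points, a template and a
displacement field are written
\[
I_\alpha=\sum_{j=1}^{k_p}K_p(\cdot,v_{p,j})\,\alpha^j,\qquad
z_\beta=\sum_{j=1}^{k_g}K_g(\cdot,v_{g,j})\,\beta^j,\qquad
\alpha\in\R^{k_p},\ \beta\in\R^{2k_g}.
\]
On the grid, the deformed template is the vector $K_p^\beta\alpha$, where
$K_p^\beta(u,j)=K_p(v_u-z_\beta(v_u),v_{p,j})$. As in \cite{AKT}, the kernel
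$K_p$ is bounded. All we use is that $\beta\mapsto K_p^\beta$ is bounded and
measurable.

The pairs $(\beta_i,y_i)$ are independent, with
$\beta_i\sim\mathcal N(0,\Gamma)$ and
$y_i\mid\beta_i\sim\mathcal N(K_p^{\beta_i}\alpha,\sigma^2\mathrm{Id})$. The
variance $\sigma^2$ is fixed, as it is in the convergence results of
\cite{AKT}. The parameter $\theta=(\alpha,\Gamma)$ ranges over the set
$\Theta$ of pairs with $\Gamma$ positive definite. Its prior density is
proportional to $e^{-\Psi}$, where
\[
\Psi(\theta)=\tfrac12(\alpha-\mu_p)^t\Sigma_p^{-1}(\alpha-\mu_p)
+\tfrac{a_g}2\bigl(\tr(\Gamma^{-1}\Sigma_g)+\log\det\Gamma\bigr),
\]
with $a_g>0$ and $\Sigma_p,\Sigma_g$ positive definite. The sublevel sets of
$\Psi$ are compact in $\Theta$.

Collect the hidden variables in $x=(\beta_1,\dots,\beta_n)\in\R^N$, with
$N=2nk_g$, and put
\[
\langle x,x'\rangle_\theta=\sum_i\beta_i^t\Gamma^{-1}\beta_i',\qquad
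f_\theta(x)=\exp\Bigl(-\frac1{2\sigma^2}\sum_i\|y_i-K_p^{\beta_i}\alpha\|^2\Bigr).
\]
The conditional law of $x$ given the data is
$\pi_\theta(dx)\propto f_\theta(x)e^{-\|x\|_\theta^2/2}dx$. Up to a constant,
the function to be maximized is
\begin{equation}\label{eq:l}
l(\theta)=-\Psi(\theta)+\log\int f_\theta(x)\,
(\det\Gamma)^{-n/2}e^{-\|x\|_\theta^2/2}\,dx .
\end{equation}

\section{Estimation by stochastic approximation EM}\label{sec:algo}

\subsection{Exponential form of the model}

Define the sufficient statistic and the complete log-likelihood by
\begin{align*}
S(x)&=\Bigl(\sum_i(K_p^{\beta_i})^ty_i,\
\sum_i(K_p^{\beta_i})^tK_p^{\beta_i},\ \sum_i\beta_i\beta_i^t\Bigr),\\
L(s,\theta)&=\sigma^{-2}\bigl(\alpha^ts^{(1)}-\tfrac12\alpha^ts^{(2)}\alpha\bigr)
-\tfrac12\tr(\Gamma^{-1}s^{(3)})-\tfrac n2\log\det\Gamma-\Psi(\theta).
\end{align*}
Then $l(\theta)=\log\int e^{L(S(x),\theta)}dx+\text{const}$ and
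$\pi_\theta(dx)\propto e^{L(S(x),\theta)}dx$. Let $\cS$ be the open set of
triples $s=(s^{(1)},s^{(2)},s^{(3)})$ for which the symmetric matrices
$s^{(2)}+\sigma^2\Sigma_p^{-1}$ and $s^{(3)}+a_g\Sigma_g$ are positive
definite. For $s\in\cS$, the maximizer $\hat\theta(s)$ of $L(s,\cdot)$ is the
smooth function of $s$ given by
\begin{equation}\label{eq:mstep}
\alpha=(s^{(2)}+\sigma^2\Sigma_p^{-1})^{-1}(s^{(1)}+\sigma^2\Sigma_p^{-1}\mu_p),
\qquad \Gamma=\frac{s^{(3)}+a_g\Sigma_g}{n+a_g}.
\end{equation}

\begin{remark}
The parameter space of \cite{AKT} also carries a bound $\|\alpha\|<R$. Their
update \eqref{eq:mstep} does not enforce it, so we omit it. We have written
$\cS$ with the fixed variance $\sigma^2$, which makes \eqref{eq:mstep} well
defined. Any smaller open set containing the closed convex hull of $S(\R^N)$
would serve equally well.
\end{remark}

\subsection{The algorithm with truncation on random boundaries}\label{sec:runs}

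We describe the algorithm in general form. Let $\cS$ be an open subset of
$\R^d$ and $X$ a measurable space. For $s\in\cS$, let $\Pi_s$ be a Markov
kernel on $X$ and $H_s:X\to\R^d$ a function; all maps are taken to be jointly
measurable. Let $(\Delta_k)$ and $(\eps_k)$ be positive sequences. The
\emph{free chain started at index $m$} from $(x_m,s_m)$ is defined, until it
leaves $X\times\cS$, by
\[
x_{k+1}\sim\Pi_{s_k}(x_k,\cdot),\qquad
s_{k+1}=s_k+\Delta_kH_{s_k}(x_{k+1}),\qquad k\ge m .
\]
For a compact set $\cK\subset\cS$, put
\[
\tau(\cK)=\inf\{k>m:\ s_k\notin\cK\ \text{ or }\ \|s_k-s_{k-1}\|>\eps_{k-1}\}.
\]

Fix a set $\mathrm K\subset X$, compact sets
$\cK_j\subset\operatorname{int}\cK_{j+1}$ with union $\cS$, and a function
$\phi:\mathbb N\to\mathbb Z$ with $\phi(\nu)>-\nu$. The algorithm is a
succession of \emph{runs} $j=0,1,\dots$. Run $j$ is the free chain started at
an index $m_j$, from a point of $\mathrm K\times\cK_0$ that may depend on the
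past, and stopped at $\tau(\cK_j)$. We set $m_0=0$. If run $j$ stops after
$\nu$ accepted steps, the next one starts at $m_{j+1}=m_j+\nu+\phi(\nu)$.
Hence
\begin{equation}\label{eq:mj}
m_j\ge j .
\end{equation}
This covers both Algorithm~1 of \cite{AKT} and the homogeneous chain $(Z_k)$
of their general theorem; $j$ and $k$ are their counters $\kappa$ and
$\zeta$. Once a run lasts forever, $k$ differs from the total number of
iterations by a constant.

For the template model, $X=\R^N$, $H_s(x)=S(x)-s$, and the current estimate
is $\theta_k=\hat\theta(s_k)$. From now on a subscript $s$ stands for
$\hat\theta(s)$ in $f_s$, $\pi_s$, $\langle\cdot,\cdot\rangle_s$ and
$\|\cdot\|_s$.

\subsection{The hybrid Gibbs transition}\label{sec:gibbs}

Let $(e_j)$ be the canonical basis of $\R^N$ and $\hat e_j=e_j/\|e_j\|_s$.
Let $P_jx=x-\langle x,\hat e_j\rangle_s\hat e_j$, an orthogonal projection
for $\langle\cdot,\cdot\rangle_s$. The kernel $\Pi_{s,j}$ redraws coordinate
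$j$ from its conditional law under the Gaussian distribution of $x$ and
applies the Metropolis test. That is,
\begin{equation}\label{eq:step}
\text{it proposes }\ x'=P_jx+z_j\hat e_j\ \text{ and accepts if }\
\omega_j\le f_s(x')/f_s(x),
\end{equation}
where $z_j\sim\mathcal N(0,1)$ and $\omega_j$ is uniform on $[0,1]$, all
these variables being independent. A full sweep is
$\Pi_s=\Pi_{s,1}\cdots\Pi_{s,N}$. Each factor is reversible for $\pi_s$, so
$\pi_s\Pi_s=\pi_s$.

\section{Analysis of convergence}\label{sec:conv}

\subsection{The general convergence theorem}

We work in the setting of Section~\ref{sec:runs} and write
$\|F\|_V=\sup_x\|F(x)\|/V(x)$. The last three assumptions below are those of
\cite{AKT}, under the same names. The mean field $h$ is defined in (A2).

\begin{description}
\item[(A1)] The function $h$ is continuous, and there is $w\in C^1(\cS)$ such
that:
\begin{itemize}
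\item[(a)] $\langle\nabla w,h\rangle\le0$ on $\cS$;
\item[(b)] $w(\cL)$ has empty interior, where
$\cL=\{s\in\cS:\langle\nabla w(s),h(s)\rangle=0\}$;
\item[(c)] there are a set $\Sa$ with $\cK_0\subset\Sa\subset\cS$ and a
number $M>\max_{\cK_0}w$ such that $\{s\in\Sa:w(s)\le M\}$ is compact and
$\Sa$ is \emph{absorbing}: $s+tH_s(x)\in\Sa$ for all $s\in\Sa$, $x\in X$ and
$t\in[0,1]$.
\end{itemize}

\item[(A2)] Each $\Pi_s$ has a unique stationary law $\pi_s$, and $H_s$ is
$\pi_s$-integrable. We put $h(s)=\pi_s(H_s)$.

\item[(A3$'$)] There are solutions $g_s$ of $g_s-\Pi_sg_s=H_s-h(s)$, a
function $V:X\to[1,\infty]$, and exponents $a\in(0,1]$, $q\ge1$, $p\ge2$,
such that for every compact $\cK\subset\cS$:
\begin{itemize}
\item[(i)] $\sup_{s\in\cK}\bigl(\|H_s\|_V+\|g_s\|_V+\|\Pi_sg_s\|_V\bigr)<\infty$;
\item[(ii)] $\|g_s-g_{s'}\|_{V^q}+\|\Pi_sg_s-\Pi_{s'}g_{s'}\|_{V^q}\le
C\|s-s'\|^a$ for $s,s'\in\cK$;
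\item[(iii)] for each $k_0$ there are $\bar\eps,C>0$ with the following
property. For any step sizes, and any positive sequence $(\eps'_k)$ with
$\eps'_k\le\bar\eps$ for $k\ge k_0$, the free chain started at index $0$ from
$(x,s)\in X\times\cK$ satisfies
\[
\sup_k\E\bigl[V^{pq}(x_k)\one_{T\ge k}\bigr]\le CV^{pq}(x),
\]
where $T=\inf\{k\ge1:s_k\notin\cK\text{ or }\|s_k-s_{k-1}\|\ge\eps'_k\}$.
\end{itemize}

\item[(A4)] The sequences $(\Delta_k)$ and $(\eps_k)$ are non-increasing,
$\eps_k\to0$, $\sum\Delta_k=\infty$, and
$\sum\bigl(\Delta_k^2+\Delta_k\eps_k^a+(\Delta_k/\eps_k)^p\bigr)<\infty$.
\end{description}

In place of (A1), the general theorem of \cite[Section~4.1]{AKT} assumes a
condition (A1$'$). It consists of (a), of (b) for the closure of $w(\cL)$,
and of the following, for some $M_0$: $w\ge0$; $\cL\subset\{w<M_0\}$; $\Sa$
is closed, convex and absorbing; and $\Sa\cap\{w\le M\}$ is compact for every
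$M>M_0$. That theorem also assumes $\cK_0\subset\Sa\cap\{w\le M_0\}$. These
hypotheses imply (A1), so it is contained in the next statement.

\begin{theorem}\label{thm:main}
Assume (A1), (A2), (A3$'$), (A4) and $\sup_{\mathrm K}V<\infty$. For every
starting point in $\mathrm K\times\cK_0$, almost surely some run lasts
forever, and along this run $d(s_k,\cL)\to0$.
\end{theorem}

The proof uses two deterministic lemmas and one estimate on the noise.

\begin{lemma}[Barrier]\label{lem:barrier}
Let $\cK\subset\cS$ be compact and $c\notin w(\cL)$. There is $\delta>0$ such
that, for $s\in\cK$, $\|u-s\|\le\delta$ and $0\le t\le\delta$,
\[
w(u)\le c\quad\Longrightarrow\quad w(u+th(s))\le c .
\]
\end{lemma}

\begin{proof}
For small $\delta$, the segment from $u$ to $u+th(s)$ lies in $\cS$. If the
implication fails, this segment contains a point where $w=c$ and, by the mean
value theorem, a point where $\langle\nabla w,h(s)\rangle>0$. Suppose that it
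fails for arbitrarily small $\delta$. Along a subsequence, the points $s$ and
the segments converge to some $s^*\in\cK$ with $w(s^*)=c$ and
$\langle\nabla w(s^*),h(s^*)\rangle\ge0$. By (a), $s^*\in\cL$, which
contradicts $c\notin w(\cL)$.
\end{proof}

\begin{lemma}[Limit points]\label{lem:limit}
Let $(s_k)$ stay in a compact subset of $\cS$, and let $(u_k)$ satisfy
$u_{k+1}=u_k+\Delta_kh(s_k)$ and $u_k-s_k\to0$. Then every limit point of
$(s_k)$ belongs to $\cL$.
\end{lemma}

\begin{proof}
First, $w(u_k)$ converges. Otherwise (b) provides $c\notin w(\cL)$ strictly
between its lower and upper limits, and this level is crossed upwards
infinitely often, against Lemma~\ref{lem:barrier}. Hence $w(s_k)$ converges
too. This holds for \emph{every} $C^1$ function satisfying (a) and (b).

Suppose that $s^*\notin\cL$ is a limit point. Choose a $C^1$ bump $\psi\ge0$,
supported in a closed ball contained in $\cS\setminus\cL$, with its unique
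maximum at $s^*$. Scale it so that $\langle\nabla(w+\psi),h\rangle<0$ on the
ball. Then $w+\psi$ satisfies (a) and (b), with the same set $\cL$ and the
same values on $\cL$. So $(w+\psi)(s_k)$ converges, and therefore $\psi(s_k)$
converges. Its limit must be $\psi(s^*)$, which forces $s_k\to s^*$. Now
$u_{k+1}-u_k=\Delta_k(h(s^*)+o(1))$ with $h(s^*)\ne0$ and
$\sum\Delta_k=\infty$. This is impossible, because $(u_k)$ is bounded.
\end{proof}

\begin{lemma}[Noise]\label{lem:noise}
Let $\cK\subset\cS$ be compact. Start the free chain at index $m$ from
$(x_m,s_m)\in X\times\cK$ with $V(x_m)<\infty$, and put $\tau=\tau(\cK)$,
\[
\xi_k=\sum_{m\le i<k\wedge\tau}\Delta_i\bigl(H_{s_i}(x_{i+1})-h(s_i)\bigr),
\qquad
J=\{\tau<\infty,\ \|s_\tau-s_{\tau-1}\|>\eps_{\tau-1}\}.
\]
Then $\xi_k$ converges almost surely. Moreover there is a sequence
$\eta_m\to0$, independent of the starting point, such that for all large $m$
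\[
\E\sup_k\|\xi_k\|+\Prob(J)\le\eta_mV^{pq}(x_m).
\]
\end{lemma}

\begin{proof}
Put $\bar V=V^{pq}(x_m)\ge1$. Suppose first that $2\eps_m\le\bar\eps$, where
$\bar\eps$ is given by (A3$'$)(iii) for $k_0=0$. Apply that condition to the
step sizes $(\Delta_{m+k})_k$ with $\eps'_k=2\eps_{m+k-1}$, $k\ge1$. Since
$\tau-m\le T$, we get
\begin{equation}\label{eq:moment}
\E\bigl[V^{pq}(x_k)\one_{\tau\ge k}\bigr]\le C\bar V\qquad(k\ge m).
\end{equation}
By (A3$'$)(i) and Markov's inequality,
$\Prob(J)\le C\bar V\sum_{i\ge m}(\Delta_i/\eps_i)^p$.

Write $G_s=\Pi_sg_s$ and $b_m=\Delta_mG_{s_m}(x_m)$. For $m\le i<\tau$ put
\[
b_{i+1}=\Delta_iG_{s_i}(x_{i+1}),\qquad
D_i=\Delta_i\bigl(g_{s_i}(x_{i+1})-G_{s_i}(x_i)\bigr),\qquad
R_i=\Delta_iG_{s_i}(x_i)-b_i ,
\]
and let these three quantities be zero for $i\ge\tau$. By the Poisson
equation, the $i$th term of $\xi_k$ is $D_i+R_i+b_i-b_{i+1}$. Thus
\[
\xi_k=\sum_{m\le i<k}D_i+\sum_{m\le i<k}R_i+b_m-b_{k\wedge\tau}.
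\]
The $D_i$ are martingale differences. We have $R_m=0$ and, for $m<i<\tau$,
\[
R_i=(\Delta_i-\Delta_{i-1})G_{s_i}(x_i)+\Delta_{i-1}(G_{s_i}-G_{s_{i-1}})(x_i),
\qquad \|s_i-s_{i-1}\|\le\eps_{i-1}.
\]
So (A3$'$)(i), (ii), \eqref{eq:moment} and the monotonicity of $(\Delta_i)$
give
\[
\sum_{i\ge m}\E\bigl(\|D_i\|^2+\|b_i\|^2\bigr)\le C\bar V\sum_{i\ge m}\Delta_i^2,
\qquad
\sum_{i\ge m}\E\|R_i\|\le C\bar V\Bigl(\Delta_m+\sum_{i\ge m}\Delta_i\eps_i^a\Bigr).
\]
Hence, almost surely, the martingale converges, $\sum R_i$ converges
absolutely and $b_i\to0$. Thus $\xi_k$ converges. Doob's inequality and the
bound $\sup_i\|b_i\|^2\le\sum_i\|b_i\|^2$ give the stated estimate, with
\[
\eta_m=C\Bigl(\sum_{i\ge m}\Delta_i^2\Bigr)^{1/2}
+C\sum_{i\ge m}\bigl(\Delta_i\eps_i^a+(\Delta_i/\eps_i)^p\bigr),
\]
which tends to $0$ by (A4).

For arbitrary $m$, the case $k=1$ of (A3$'$)(iii) gives
$\Pi_sV^{pq}\le CV^{pq}$ for $s\in\cK$. So $V(x_k)$ is almost surely finite
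up to time $\tau$. The convergence of $\xi_k$ then follows from the first
case and the Markov property at a large index.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Stability.} Let $\cC=\{s\in\Sa:w(s)\le M\}$. By (b), choose
$c\notin w(\cL)$ with $\max_{\cK_0}w<c<M$. Take $\delta\le1$ as in
Lemma~\ref{lem:barrier} for $\cC$ and $c$. Decrease it so that every closed
ball of radius $2\delta$ centered in $\cC$ lies in $\cS$ and $w$ oscillates
by at most $M-c$ on it.

Start the free chain in $\mathrm K\times\cK_0$ at index $m$, and apply
Lemma~\ref{lem:noise} with $\cK=\cC$. For all large $m$, uniformly in the
starting point, we have $\Delta_m,\eps_m\le\delta$, and the event
\[
\{\sup\nolimits_k\|\xi_k\|\le\delta\}\setminus J
\]
has probability at least $1/2$. We claim that $\tau=\tau(\cC)$ is infinite on
this event. Suppose not. The points $u_k=s_k-\xi_k$ satisfy
$w(u_m)=w(s_m)<c$ and $u_{k+1}=u_k+\Delta_kh(s_k)$ for $k<\tau$. By
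Lemma~\ref{lem:barrier} and induction, $w(u_\tau)\le c$. Since $J$ does not
occur, $s_\tau$ and $u_\tau$ are both within $2\delta$ of
$s_{\tau-1}\in\cC$, so $w(s_\tau)\le M$. Also $s_\tau\in\Sa$, because $\Sa$
is absorbing. Thus $s_\tau\in\cC$ and the last step passes the size test,
which contradicts the definition of $\tau$.

For large $j$ we have $\cK_j\supset\cC$, and $m_j$ is large by \eqref{eq:mj}.
So, given the past at its start, run $j$ lasts forever with probability at
least $1/2$. Almost surely, therefore, some run lasts forever.

\emph{Convergence.} For each $j$, condition on the past at the start of run
$j$ and apply Lemma~\ref{lem:noise} with $\cK=\cK_j$. Almost surely, $\xi_k$
has a limit $\xi_\infty$. If the run lasts forever, then $(s_k)$ stays in
$\cK_j$, and $u_k=s_k-\xi_k+\xi_\infty$ satisfies the hypotheses of
Lemma~\ref{lem:limit}. Hence $d(s_k,\cL)\to0$.
\end{proof}

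\subsection{Convergence for the deformable template model}

Let $\Sa$ be the closed convex hull of $S(\R^N)$, and put
\[
V(x)=1+\|x\|^2,\qquad h(s)=\pi_s(S)-s,\qquad
w(s)=\sup l-l(\hat\theta(s)).
\]
The next theorem contains the conditions verified in
\cite[Section~4.2]{AKT}. Its proof occupies Section~\ref{sec:proof}.

\begin{theorem}\label{thm:model}
For the model of Section~\ref{sec:model} and the sampler of
Section~\ref{sec:gibbs}, the following hold.
\begin{enumerate}
\item The functions $h$ and $w$ are smooth,
$\langle\nabla w,h\rangle\le0$, and
$\cL=\{s\in\cS:\nabla l(\hat\theta(s))=0\}$. The closure of $w(\cL)$ has
empty interior. The set $\Sa$ is contained in $\cS$ and is absorbing, and
$\Sa\cap\{w\le M\}$ is compact for every finite $M$.
\item Assumption (A2) holds. The conditions in (A3$'$) hold with $q=2$, every
$a\in(0,1]$ and every $p\ge1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
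Assume (A4) for some $a\in(0,1]$ and $p\ge1$. Let $\mathrm K\subset\R^N$ be
compact and $\cK_0\subset\Sa$, for instance $\cK_0\subset S(\R^N)$. Put
$\cL'=\{\theta\in\hat\theta(\cS):\nabla l(\theta)=0\}$. Then
$\hat\theta(\cL)=\cL'$ and, for every starting point in
$\mathrm K\times\cK_0$,
\[
d(\theta_k,\cL')\to0\qquad\text{almost surely.}
\]
\end{corollary}

\begin{proof}
Increasing $p$ preserves (A4), so we may take $p\ge2$.
Theorem~\ref{thm:model} gives $\hat\theta(\cL)=\cL'$ and all the hypotheses
of Theorem~\ref{thm:main}. Almost surely, $(s_k)$ eventually stays in a
compact subset of $\cS$ and has all its limit points in $\cL$. The continuity
of $\hat\theta$ finishes the proof.
\end{proof}

\begin{remark}
This is Corollary~1 of \cite{AKT} without its condition (2), namely that
$\cL$ lie in a level set of $w$. We do not show that the condition is true.
It is unnecessary, because stability needs only one non-stationary level
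above $\max_{\cK_0}w$.
\end{remark}

\section{Proof of Theorem~\ref{thm:model}}\label{sec:proof}

\subsection{The Lyapunov conditions}

On a compact subset of $\Theta$, each $\theta$-derivative of
$e^{L(S(x),\theta)}$ is bounded by $Ce^{-\|x\|^2/C}$. So $l$ and
$\theta\mapsto\pi_\theta(S)$ are smooth. Since $f_\theta\le1$, formula
\eqref{eq:l} gives $l\le C-\Psi$. Thus $l$ is bounded above and has compact
superlevel sets. In particular $w$ is finite, and $h$ and $w$ are smooth.

Use $(\alpha,\Gamma^{-1})$ as coordinates on $\Theta$, which does not change
the critical points. In these coordinates,
$\mathcal I=-\partial_\theta^2L(s,\theta)$ is positive definite for
$s\in\cS$. Let $\theta=\hat\theta(s)$, so that
$\partial_\theta L(s,\theta)=0$. As $L$ is affine in $s$, differentiation
under the integral sign gives
\[
\nabla l(\theta)=\partial_\theta L(\pi_\theta(S),\theta)
=\partial_s\partial_\theta L\cdot h(s)
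=\mathcal I\,D\hat\theta(s)h(s).
\]
The last equality is the derivative of $\partial_\theta L(s,\hat\theta(s))=0$
in the direction $h(s)$. Therefore
\[
\langle\nabla w(s),h(s)\rangle=-\nabla l(\theta)^t\,\mathcal I^{-1}\nabla l(\theta).
\]
This proves the sign condition and identifies $\cL$.

By Sard's theorem, the critical values of a $C^\infty$ real function on an
open subset of a Euclidean space have Lebesgue measure zero. Those of $l$
also form a closed set, since the superlevel sets of $l$ are compact. Hence
the closure of $w(\cL)$ has empty interior.

On $\Sa$ the matrices $s^{(2)}$ and $s^{(3)}$ are positive semidefinite, so
$\Sa\subset\cS$. The point $s+tH_s(x)$ is a convex combination of $s$ and
$S(x)$, so $\Sa$ is absorbing. The components $s^{(1)}$ and $s^{(2)}$ are
bounded on $\Sa$. If $w(s)\le M$, then $\hat\theta(s)$ lies in a compact set,
and \eqref{eq:mstep} bounds $s^{(3)}$. Thus $\Sa\cap\{w\le M\}$ is closed and
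bounded.

\subsection{The stationary law: assumption (A2)}

Fix a compact set $\cK\subset\cS$ and $r\ge1$. From here on $s,s'\in\cK$, and
constants may depend on $\cK$ and $r$ but not on $s$, $s'$ or $x$. Smooth
functions of $s$ are Lipschitz on $\cK$, which gives two facts.
\begin{itemize}
\item[(F1)] The norms $\|\cdot\|_s$ are uniformly equivalent to the Euclidean
norm, and their coefficients are Lipschitz in $s$.
\item[(F2)] The function $\log f_s(x)$ is bounded and Lipschitz in $s$,
uniformly in $x$, because $K_p^\beta$ is bounded. In particular, all the
ratios in \eqref{eq:step} exceed a constant $a_c\in(0,1)$.
\end{itemize}
Put $W_s(x)=\|x\|_s^{2r}$, and let $\mu$ be the uniform law on the Euclidean
unit ball of $\R^N$.

\begin{lemma}[One sweep]\label{lem:sweep}
There are $\lambda\in(0,1)$, $b<\infty$ and a positive continuous function
$\chi$, the last independent of $r$, such that
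\[
\Pi_sW_s\le\lambda W_s+b\qquad\text{and}\qquad
\Pi_s(x,\cdot)\ge\chi(x)\,\mu .
\]
\end{lemma}

\begin{proof}
Let $x^+$ be the result of a sweep from $x$. The event
$A=\{\omega_j\le a_c\text{ for all }j\}$ has probability $a_c^N$ and is
independent of $z=(z_j)$. On $A$ every proposal is accepted, so
\[
x^+=Px+Bz,\qquad P=P_N\cdots P_1 .
\]
Coordinate $j$ changes only at step $j$, so $B$ is triangular with diagonal
entries $1/\|e_j\|_s$. The matrices $P$, $B$ and $B^{-1}$ are continuous in
$s$, hence bounded. The Gaussian density of $Px+Bz$ is therefore at least
$C^{-1}e^{-C\|x\|^2}$ on the unit ball, which gives the minorization.

If $\|Px\|_s=\|x\|_s$, then each projection $P_j$ in turn fixes $x$. So $x$
is orthogonal to every $e_j$, and $x=0$. By compactness,
$\|Px\|_s\le\rho\|x\|_s$ for some $\rho<1$. Step $j$ increases $\|\cdot\|_s$
by at most $|z_j|$, whether it is accepted or not, and the $j$th column of
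$B$ has $\|\cdot\|_s$-norm at most $1$. Thus
\[
\|x^+\|_s\le(\rho\one_A+\one_{A^c})\|x\|_s+\textstyle\sum_j|z_j| .
\]
Take $L^{2r}$ norms. With $\lambda=(a_c^N\rho^{2r}+1-a_c^N)^{1/(2r)}<1$, we
obtain
\[
\Pi_sW_s(x)\le(\lambda\|x\|_s+C)^{2r}
\le\lambda W_s(x)+(1-\lambda)\bigl(C/(1-\lambda)\bigr)^{2r},
\]
where the second inequality is convexity.
\end{proof}

Define the nonnegative kernels
\[
Q_s(x,\cdot)=\Pi_s(x,\cdot)-\chi(x)\mu,\qquad U_s=\sum_{k\ge0}Q_s^k .
\]

\begin{lemma}[Potential kernel]\label{lem:potential}
We have $U_sV^r\le CV^r$. Consequently, on the space
$\{F:\|F\|_{V^r}<\infty\}$, the operator $U_s$ is the inverse of $I-Q_s$ and
has norm at most $C$.
\end{lemma}

\begin{proof}
For some $c>0$, we have $(1-\lambda)W_s-b\ge cV^r$ outside a fixed ball.
Inside the ball $\chi$ is bounded below. So for a large constant $M$ we have
$(1-\lambda)W_s-b+M\chi\ge cV^r$ everywhere. Then
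\[
Q_s(W_s+M)\le\lambda W_s+b+M(1-\chi)\le(W_s+M)-cV^r .
\]
Iterating gives $c\,U_sV^r\le W_s+M\le CV^r$. The series $U_sF$ therefore
converges absolutely when $\|F\|_{V^r}<\infty$, and
$(I-Q_s)U_sF=U_s(I-Q_s)F=F$ by telescoping.
\end{proof}

Any stationary law $\pi$ of $\Pi_s$ satisfies $\pi=\pi Q_s+\pi(\chi)\mu$.
Iterate this identity. Since $Q_s^k1\le1$ and $Q_s^k1\to0$ pointwise,
dominated convergence gives
\begin{equation}\label{eq:pi}
\pi=\pi(\chi)\,\mu U_s .
\end{equation}
Thus $\pi$ is the normalization of $\mu U_s$, and $\pi_s$ is the only
stationary law. It has Gaussian tails, so $H_s$ is integrable. This proves
(A2).

\subsection{The Poisson equation and the moments: assumption (A3$'$)}

\paragraph{Condition (i).}
As $S$ grows at most quadratically, $\|H_s\|_V\le C$. Put
$\bar H_s=H_s-h(s)=S-\pi_s(S)$ and
\[
g_s=U_s\bar H_s .
\]
By \eqref{eq:pi}, $\mu(g_s)=\pi_s(\bar H_s)/\pi_s(\chi)=0$. So
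$\Pi_sg_s=Q_sg_s=g_s-\bar H_s$, which is the Poisson equation, and (i)
follows from Lemma~\ref{lem:potential} with $r=1$. Any solution $g$ with
$\|g\|_V<\infty$ and $\mu(g)=0$ satisfies $(I-Q_s)g=\bar H_s$ and hence
equals $g_s$. Therefore $g_s$ does not depend on the choice of $\cK$.

\paragraph{Condition (ii).}
Let $x'$ denote $x$ with its $j$th coordinate replaced by $t$. By
\eqref{eq:step},
\begin{gather*}
\Pi_{s,j}F(x)=F(x)+\int\bigl(F(x')-F(x)\bigr)k_s(x,t)\,dt,\\
k_s(x,t)=\frac{\|e_j\|_s}{\sqrt{2\pi}}\,
e^{-\langle x',\hat e_j\rangle_s^2/2}
\min\Bigl(1,\frac{f_s(x')}{f_s(x)}\Bigr).
\end{gather*}
Bounding the minimum by $1$ gives
$\int V^r(x')k_s\,dt\le\E V^r(P_jx+z_j\hat e_j)\le CV^r(x)$, and so
$\Pi_{s,j}V^r\le CV^r$. By (F1) and (F2),
$|\log k_s-\log k_{s'}|\le C\|s-s'\|V(x')$. Since
$|e^u-e^v|\le|u-v|(e^u+e^v)$, it follows that
\begin{align*}
\|(\Pi_{s,j}-\Pi_{s',j})F(x)\|
&\le C\|s-s'\|\,\|F\|_V\int\bigl(V(x)+V(x')\bigr)V(x')(k_s+k_{s'})\,dt\\
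&\le C\|s-s'\|\,\|F\|_V\,V^2(x).
\end{align*}
Each factor of the sweep is bounded for $\|\cdot\|_V$ and for
$\|\cdot\|_{V^2}$. Changing the $N$ factors one at a time therefore yields
\[
\|(\Pi_s-\Pi_{s'})F\|_{V^2}\le C\|s-s'\|\,\|F\|_V .
\]
Because $Q_s-Q_{s'}=\Pi_s-\Pi_{s'}$, we have
\[
g_s-g_{s'}=U_s\bigl[(\bar H_s-\bar H_{s'})+(\Pi_s-\Pi_{s'})g_{s'}\bigr].
\]
Here $\bar H_s-\bar H_{s'}=\pi_{s'}(S)-\pi_s(S)$ is a constant of norm at
most $C\|s-s'\|$. Lemma~\ref{lem:potential} with $r=2$ gives
$\|g_s-g_{s'}\|_{V^2}\le C\|s-s'\|$. The same bound holds for
$\Pi_sg_s=g_s-\bar H_s$. This is (ii) with $q=2$ and $a=1$, hence with every
$a\in(0,1]$, since $\cK$ is bounded.

\paragraph{Condition (iii).}
Take $r=pq$. By (F1), $W_{s'}\le(1+C\|s-s'\|)W_s$. For $k\ge1$ put
$c_k=\E[W_{s_{k-1}}(x_k)\one_{T\ge k}]$. The event $\{T>k\}$ is determined at
time $k$, and on it $s_{k-1},s_k\in\cK$ and $\|s_k-s_{k-1}\|<\eps'_k$. By
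Lemma~\ref{lem:sweep}, $c_1\le CV^r(x)$ and
\[
c_{k+1}\le\lambda\,\E\bigl[W_{s_k}(x_k)\one_{T>k}\bigr]+b
\le\lambda\bigl(1+C\min(\eps'_k,\operatorname{diam}\cK)\bigr)c_k+b .
\]
Choose $\bar\eps$ with $\lambda(1+C\bar\eps)<1$. The recursion is then a
uniform contraction for $k\ge k_0$, and the earlier steps cost a factor
depending only on $k_0$, $\cK$ and $r$. Hence $\sup_kc_k\le CV^r(x)$. Since
$V^r\le C(1+W_s)$, condition (iii) follows, and Theorem~\ref{thm:model} is
proved. \qed

\section{Concluding discussion}\label{sec:end}

The general theorem rests on a barrier lemma, a bump function and an $L^2$
estimate on the noise. For the template model, the analysis of the sampler
uses only that the conditional law of the hidden variables is a Gaussian law
times a factor whose logarithm is bounded and Lipschitz in the parameter. The
resulting convergence statement has no unverified condition on the stationary
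points.

The limitations of \cite{AKT} otherwise remain. The noise variance is fixed,
the iterates are shown to approach the set of critical points rather than a
maximizer, and no rate is obtained. The constant $a_c^N$ in
Lemma~\ref{lem:sweep} deteriorates quickly with the dimension, so the proof
gives no useful bound on the mixing time of the sampler.

\end{document}
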